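# Minimax Estimation in Semiparametric Quantile Factor Models with Many Independent Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many characteristics the quantile factor model of Ma, Linton and Gao (2017) can accommodate. There are $N$ i.i.d. assets, $T$ periods with $\log T\le N^{1/5}$, and $J$ independent characteristics whose loading functions have smoothness $r>1$. The factor returns are bounded and nondegenerate, and their second moment matrix has norm of order at most $\kappa$. The errors are conditionally independent, may be heteroskedastic, and have tails no heavier than Cauchy. Under density bounds, the minimax average squared error for the loadings has order $N^{-1}+(NT)^{-2r/(2r+1)}+(\kappa/N)^{2r}$ when $J\le c_0N/\log N$, and order $\min(1,\kappa J/N^2)^{2r/(2r+1)}$ when $J\ge 2N$. Uniformly consistent estimation is possible if and only if $\kappa J=o(N^2)$.

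## 1 Introduction

Characteristic-based factor models describe the exposure of an asset to each factor by an unknown function of one observed attribute. The mean regression version is due to Connor and Linton (2007) and Connor, Hagmann and Linton (2012). Ma, Linton and Gao (2017), hereafter MLG, developed the quantile version, which is suited to heavy-tailed returns. For a fixed number $J$ of characteristics, and under growth restrictions on $T$, they obtained the rate $(NT)^{-r/(2r+1)}$ for the loading functions. Their application has four characteristics and 347 stocks. The empirical literature, however, has proposed hundreds of factors (Harvey, Liu and Zhu, 2016).

The procedure of MLG starts from a regression, in each period, on $K$ basis functions of every characteristic. It therefore needs $JK<N$. The same restriction is built into the projection methods of Fan, Liao and Wang (2016) and Chen, Roussanov and Wang (2021), and into their quantile counterparts in Chen (2022) and Chen, Dolado, Gonzalo and Pan (2023). Minimax theory for high-dimensional additive models relies on sparsity (Raskutti, Wainwright and Yu, 2012). The lower bound of Liu (2026) concerns the common component of a quantile factor model without characteristics. We know of no earlier result that says how large $J$ can be when every characteristic matters.

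We study this question for i.i.d. assets, independent characteristics, conditionally independent errors and bounded factor returns. The full conditions are in Sections 2 and 4. The answer depends on the factor returns through a bound $\kappa$ on the order of the largest eigenvalue of their second moment matrix. We make three contributions.

First, for $J\le c_0N/\log N$ we find the minimax rate up to constants. The rate for fixed $J$ survives exactly when $\kappa K=O(N)$, where $K$ is the optimal sieve dimension. The nonzero mean condition of MLG forces $\kappa\asymp J$, so under that condition alone no estimator can dispense with $JK=O(N)$. With nearly orthogonal factor returns, $JK$ may exceed $N$ by a power of $N$ at no cost. The estimator that achieves this needs no starting value, no nonzero means and no moments of the errors.

Second, for $J\ge2N$ and errors with at most Cauchy tails, we find a different minimax rate, again up to constants. The factor returns can no longer be estimated consistently, but the loading functions can be if $\kappa J/N^2$ is small. Between the two ranges the risk can rise by a power of $N$. We do not determine the rate inside the window $c_0N/\log N<J<2N$.

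Third, our bounds give a criterion for consistency that has no such gap, namely $\kappa J=o(N^2)$. For the best conditioned factor returns this reads $J=o\{\min(N^2,N\sqrt T)\}$.

Several ideas have precedents elsewhere. A term $N^{-2r}$ caused by reusing the same design points appears in Cai and Yuan (2011), and our term $(\kappa/N)^{2r}$ is its analogue for many functions. Recovery of many rank-one terms from their sum is studied, with different measurements, by Ling and Strohmer (2017). In sparse support recovery, second moments are known to identify of order $N^2$ sources from $N$ sensors (Pal and Vaidyanathan, 2015), at a quadratic cost in sample size (Ramesh, Murthy and Tyagi, 2021). There the mixing matrix is known, whereas here it is what we estimate. Our algorithm uses fresh observations in each round, as in Jain, Netrapalli and Sanghavi (2013). Its step sizes first decrease geometrically (Goffin, 1977) and then stay constant, as in Shen, Li, Cai and Xia (2023).

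Section 2 sets out the model, Section 3 the estimators, and Section 4 the lower and upper bounds. Section 5 lists what remains open. The Appendix contains the proofs.

## 2 The model and identification

We write $|\cdot|$ for the Euclidean or $\ell_2$ norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L_2[0,1]$ norm of a function. Fix $\tau\in(0,1)$, $r>1$, and a constant $L$ that is sufficiently large in terms of $(\tau,r)$. Positive constants $c,C$ depend only on $(\tau,r,L)$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All statements are for $N$ larger than such a constant.

For $i\le N$ and $t\le T$ we observe $X_i=(X_{1i},\dots,X_{Ji})^\top\in[0,1]^J$ and

$$
y_{it}=f_{ut}+\sum_{j=1}^Jg_j(X_{ji})f_{jt}+\varepsilon_{it},\qquad P(\varepsilon_{it}\le0\mid X_i)=\tau. \tag{2.1}
$$

The loading functions $g_j$ and the factor returns $f_{ut},f_{jt}$ are unknown. Let $\phi_k(x)=\sqrt2\cos(\pi kx)$ and $\phi=(\phi_k)_{k\ge1}$. Let $F=(f_{jt})$ be the $J\times T$ matrix of factor returns, with rows $F_j^\top$, and put $\Sigma=FF^\top/T$.

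**Assumption A1.** *For each $j$, $g_j=\theta_{j0}+\theta_j^\top\phi$ with $\sum_{k\ge1}k^{2r}\theta_{jk}^2\le L^2$. Moreover $Eg_j(X_{ji})=0$ and $Eg_j(X_{ji})^2=1$.*

**Assumption A2.** *The factor returns are nonrandom, with $|f_{jt}|\le L$, $|f_{ut}|\le LJ$, $\Sigma_{jj}\ge1/L$ and $\|\Sigma\|\le L\kappa$.*

Since $\Sigma$ has trace of order $J$ and rank at most $\min(J,T)$, the relevant range of $\kappa$ is

$$
\max(1,J/T)\le\kappa\le J, \tag{2.2}
$$

and we assume this throughout. Nonzero means are neither required nor excluded. If every $\bar f_j=T^{-1}\sum_tf_{jt}$ is bounded away from zero, as in Condition (C4) of MLG, then $\|\Sigma\|\ge\sum_j\bar f_j^2\ge cJ$.

The normalization in A1 is the one in Section 4 of MLG. It leaves the sign of the pair $(g_j,F_j)$ free, so we use the loss

$$
\mathcal L(\widehat g,g)=\frac1J\sum_{j=1}^J\min_{\pm}\|\widehat g_j\pm g_j\|^2 .
$$

## 3 Estimation

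Both estimators use at most the first $\lfloor N/2\rfloor$ assets to construct a unit vector $\widehat\theta_j$ that estimates the direction of $\theta_j$. We then set

$$
\widehat g_j=\frac{\widehat\theta_j^\top\phi-\mathrm{mean}_j}{\max(\mathrm{sd}_j,L^{-1/2})}, \tag{3.1}
$$

where $\mathrm{mean}_j$ and $\mathrm{sd}_j$ are the sample mean and standard deviation of $\widehat\theta_j^\top\phi(X_{ji})$ over the last $\lceil N/2\rceil$ assets. Whenever a definition below degenerates, we take $\widehat\theta_j=(1,0,\dots)^\top$. The constants $d\in\mathbb N$, $\eta,\lambda\in(0,1)$ and $C_*\ge1$ depend only on $(\tau,r,L)$ and are fixed in the Appendix.

### 3.1 Fewer characteristics than assets

Split $\theta_j=(\alpha_j,\beta_j)$ after its first $d$ coordinates. The coefficient sequence of $g_jf_{jt}$ can be written as $(a_{jt},U_ja_{jt})$, where $a_{jt}=\alpha_jf_{jt}$ and $U_j$ is any matrix with $U_j\alpha_j=\beta_j$. We treat the $a_{jt}\in\mathbb R^d$ and the $U_j$ as free parameters, subject to

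$$
|a_{jt,k}|\le L^2k^{-r}\quad(k\le d),\qquad |U_{j,k}|\le3L^2k^{-r}\quad(k>d), \tag{3.2}
$$

where $U_{j,k}$ is the row of $U_j$ with index $k$. For large $d$ every admissible $U_j$ is small. The parametrization is then close to linear on the whole constraint set, which is why no initial estimator is needed.

Start from $a_{jt}=0$ and $U_j=0$. For rounds $l=0,1,\dots$ put

$$
\begin{aligned}
v_l&=2L^3J\lambda^l,\qquad s_l=\max(1,\sqrt{v_l}),\qquad K_l=d+\lceil C_*(J/v_l)^{1/(2r)}\rceil,\\
n_l&=\big\lceil C_*\{J+\kappa K_l+J(1+K_l/T)/v_l\}+\sqrt N\big\rceil .
\end{aligned} \tag{3.3}
$$

Round $l$ takes three new batches of $n_l$ assets and proceeds as follows.

1. Let $Q_t(x)=\sum_j(a_{jt},U_ja_{jt})^\top\phi(x_j)$. Let $b_t$ be the $\lceil n_l\tau\rceil$-th smallest value of $y_{it}-Q_t(X_i)$ in the first batch.

2. Pair each asset $i$ of the second batch with an asset $i'$ of the third. With $\psi_{it}=\tau-I\{y_{it}<b_t+Q_t(X_i)\}$, compute
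$$
\gamma_{jt}=n_l^{-1}\sum_i\psi_{it}\{\phi(X_{ji})-\phi(X_{ji'})\},
$$
and set its coordinates beyond $K_l$ to zero. Split $\gamma_{jt}=(\gamma^{(1)}_{jt},\gamma^{(2)}_{jt})$ after $d$ coordinates.

3. Arrange the $a_{jt}$ in a $Jd\times T$ matrix. Let $\widetilde A=(\widetilde a_{jt})$ be its Frobenius projection on the convex set of matrices that satisfy the first constraint in (3.2) and have operator norm at most $L\sqrt{\kappa T}$.

4. Replace $a_{jt}$ and $U_j$ by the Euclidean projections on (3.2) of
$$
a_{jt}+\eta s_l\gamma^{(1)}_{jt}\qquad\text{and}\qquad U_j+\eta s_lT^{-1}\sum_t\gamma^{(2)}_{jt}\widetilde a_{jt}^\top .
$$

We stop when another round would bring the number of assets used above $N/2$. Then $\widehat\theta_j$ is a leading left singular vector of the matrix with columns $(a_{jt},U_ja_{jt})$, $t\le T$.

### 3.2 More characteristics than assets

Let $\Lambda=CJ$ be a bound, implied by A1 and A2, on the absolute value of the conditional quantile $q_{it}=y_{it}-\varepsilon_{it}$. Let $z_i\in\mathbb R^T$ contain the returns $y_{it}$ clipped to $[-\Lambda,\Lambda]$. Put

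$$
K=d+\Big\lceil\{N^2/(\kappa\max(J,N))\}^{1/(2r+1)}\Big\rceil,\qquad \phi^K=(\phi_1,\dots,\phi_K)^\top .
$$

Form two disjoint groups of $n=\lfloor N/8\rfloor$ disjoint pairs $(i,i')$. Let $W_{jk}$ and $W'_{jk}$ be the averages of $\phi_k(X_{ji})(z_i-z_{i'})$ over the first and the second group. Define the $K\times d$ matrix

$$
\widehat M_j=\big(T^{-1}W_{jk}^\top W'_{jm}\big)_{k\le K,\ m\le d}.
$$

Let $\widehat\Gamma_j$ be the average over the first group of $\frac12\{\phi^K(X_{ji})-\phi^K(X_{ji'})\}\{\phi^K(X_{ji})-\phi^K(X_{ji'})\}^\top$. We obtain $\widehat\theta_j$ by applying $\widehat\Gamma_j^{-1}$ to the longest column of $\widehat M_j$ and scaling the result to unit length.

## 4 Lower bounds and asymptotic theory of the estimators

We use the following conditions.

- **(C1)** The vectors $(X_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$ are i.i.d. over $i$. The coordinates of $X_i$ are independent, with unknown densities between $1/L$ and $L$ on $[0,1]$.
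- **(C2)** Given $X_i$, the errors $\varepsilon_{it}$ are independent over $t$. Their conditional densities are at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$.
- **(C3)** $P(|\varepsilon_{it}|>x\mid X_i)\le L/x$ for all $x>0$.

The densities in (C2) may depend on $X_i$ and $t$ in any way, so (2.1) restricts only one quantile. Condition (C3) allows Cauchy errors and is not used in Theorem 2.

Let $\mathcal P$ be the class of models that satisfy A1, A2 and (C1)–(C3), and let $\mathcal R=\inf_{\widehat g}\sup_{\mathcal P}E\mathcal L(\widehat g,g)$. Define

$$
\rho_1=\min\Big\{1,\ \frac1N+(NT)^{-\frac{2r}{2r+1}}+\Big(\frac\kappa N\Big)^{2r}\Big\},\qquad
\rho_2=\min\Big\{1,\ \frac{\kappa\max(J,N)}{N^2}\Big\}^{\frac{2r}{2r+1}} .
$$

The first theorem limits what any procedure can achieve.

**Theorem 1.** *The following bounds hold, even when $\mathcal P$ is restricted to i.i.d. normal errors with a known law.*

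*(i) For every $J$, $\mathcal R\ge c\rho_1$. When $\kappa=J$, this remains true under the further restriction $\min_j\bar f_j\ge1/2$.*

*(ii) If $J\ge2N$, then $\mathcal R\ge c\rho_2$.*

*(iii) If $J\ge2N$, every estimator of the factor returns has $\sup_{\mathcal P}E\|\widehat F-F\|_F^2/(JT)\ge c$, even if it is given the loading functions.*

The next two theorems show that (i) and (ii) are attained.

**Theorem 2.** *Assume A1, A2, (C1), (C2) and $\log T\le N^{1/5}$. The estimator of Section 3.1 satisfies*

$$
E\mathcal L(\widehat g,g)\le C(\rho_1+e^{-cN/J}).
$$

**Theorem 3.** *Assume A1, A2, (C1)–(C3) and $J\ge N/\log^2N$. The estimator of Section 3.2 satisfies $E\mathcal L(\widehat g,g)\le C\rho_2$.*

Together they give our main result.

**Theorem 4.** *Let $\log T\le N^{1/5}$ and let (2.2) hold. There is a constant $c_0>0$ such that*

$$
\mathcal R\asymp\begin{cases}\rho_1,& J\le c_0N/\log N,\\ \rho_2,& J\ge2N.\end{cases}
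$$

*Along any such sequence of $(N,T,J,\kappa)$ with $N\to\infty$, whether or not $J$ lies in these two ranges, $\mathcal R\to0$ if and only if $\kappa J/N^2\to0$.*

**Remark 1.** Let $K_*=\min\{(NT)^{1/(2r+1)},N^{1/(2r)}\}$. The risk for one characteristic has order $K_*^{-2r}$. For $J\le c_0N/\log N$, this order is retained if and only if $\kappa K_*=O(N)$. By Theorem 1(i), nonzero factor means alone cannot give it unless $JK_*=O(N)$. If instead $T\ge N$ and $\kappa=1$, it is retained with $JK_*$ of order $N^{1+1/(2r)}/\log N$.

**Remark 2.** The term $N^{-1}$ is forced by centring $g_j$ under the unknown distribution of $X_{ji}$. The rate of MLG dominates it when $T\le N^{1/(2r)}$. For longer panels, a uniform squared error below order $N^{-1}$ requires a different normalization.

**Remark 3.** The two ranges do not join smoothly. Take $T=\lceil\sqrt N\rceil$ and $\kappa=2\sqrt N$. The risk has order $N^{-1}$ at $J=\lfloor c_0N/\log N\rfloor$, and order $N^{-r/(2r+1)}$ at $J=2N$. In the second case the other factors can reproduce any cross-section generated by a given factor.

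## 5 Conclusions and discussion

With independent assets and characteristics, the dimension restriction $JK=O(N)$ of period-by-period sieve regression can be relaxed to $\kappa K=O(N)$, and no further, as long as $J\le c_0N/\log N$. Under the tail bound (C3), consistent estimation of the loadings extends to $\kappa J=o(N^2)$, well past the point at which the factor returns are lost.

The lower bounds apply to every larger model, including models with dependent assets or characteristics. The upper bounds are proved only under the stated independence conditions, and their tuning uses $r$, $L$ and $\kappa$. We have not located the change of rate within $c_0N/\log N<J<2N$, nor shown that (C3) is necessary in Theorem 3. Finally, $\mathcal R$ is a worst case over factor returns with a given bound on $\|\Sigma\|$. Faster rates may be possible when only a few eigenvalues of $\Sigma$ are large.

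## Appendix

We omit the asset index where possible. For an array $\ell=(\ell_1,\dots,\ell_J)$ of square-summable sequences, write $\ell(X)=\sum_j\ell_j^\top\phi(X_j)$. By (C1) and the identity $\operatorname{var}Y=\min_aE(Y-a)^2$,

$$
|\ell|^2/L\le\operatorname{var}\ell(X)\le L|\ell|^2. \tag{A.1}
$$

In particular $1/L\le|\theta_j|^2\le L$. We always take $d$ so large that $L^2d^{-2r}\le1/(4L)$. Then

$$
|\beta_j|^2\le1/(4L),\qquad|\alpha_j|^2\ge1/(2L). \tag{A.2}
$$

We use five standard results.

- **(F1)** Consider a normal linear model with information matrix $\mathcal I$. Give the parameters i.i.d. priors with a smooth, compactly supported density of finite Fisher information $I_0$. The Bayes squared error is at least $\operatorname{tr}(\mathcal I+I_0\mathbf I)^{-1}$ (van Trees inequality; Gill and Levit, 1995).
- **(F2)** Suppose laws indexed by $\{-\delta,\delta\}^M$ satisfy $\|\sqrt p-\sqrt{p'}\|_2\le1/2$ whenever their indices differ in one coordinate. Under the uniform prior, the Bayes squared error is at least $cM\delta^2$ (Assouad's lemma; Tsybakov, 2009, Section 2.7).
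- **(F3)** Let an $m\times n$ matrix, $m\ge n$, have independent centred entries bounded by 2. Its norm is at most $C\sqrt m$, with $C$ absolute, with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). If the entries are also i.i.d. with variance one and $m\ge3n/2$, its smallest singular value is at least $c\sqrt m$ with probability tending to one (Rudelson and Vershynin, 2009).
- **(F4)** Let $Z_1,\dots,Z_n$ be i.i.d. in a Euclidean space, with $|Z_i|\le b$ and $E\langle Z_i,w\rangle^2\le C|w|^2$ for all $w$. With probability at least $1-e^{-x}$, their average is within $C(b/\sqrt n+\sqrt{x/n}+bx/n)$ of its mean (Talagrand's inequality; Bousquet, 2002).
- **(F5)** The empirical distribution function of $n$ i.i.d. observations is uniformly within $x$ of the true one with probability at least $1-2e^{-2nx^2}$ (Massart, 1990).

### A.1 Proof of Theorem 1

Fix an even, nonnegative, infinitely differentiable function $\chi$, supported on $\{1\le|x|\le2\}$, with $\int\chi^4=1$. The density $\chi^4$ has finite Fisher information. The following lemma shows that a shift with a random sign is detectable only at second order.

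**Lemma 1.** *Let $p(x)=\prod_{j\le m}\chi^4(x_j)$ and $p_w(x)=\{p(x+w)+p(x-w)\}/2$. With $C$ independent of $m$,*

$$
\|\sqrt{p_w}-\sqrt{p_{w'}}\|_2\le C\max(|w|,|w'|)\,|w-w'| .
$$

*Proof.* Put $Q=p^{1/4}$ and $S=p^{1/2}$. Under $p$, the variables $(\chi'/\chi)(x_j)$ are independent and centred, with finite fourth moments. Hence $\|\partial_vQ\|_4\le C|v|$.

The squared modulus of the unitary Fourier transform of $S$ is a product of identical even probability densities with finite fourth moments. Plancherel's theorem and the Cauchy–Schwarz inequality therefore give $\|\partial_w\partial_vS\|_2\le C|w||v|$.

Let subscripts $\pm$ denote evaluation at $x\pm w$. The derivative of $p_w$ with respect to $w$ in direction $v$ is

$$
\dot p_w=S_+\partial_vS_+-S_-\partial_vS_-
=S_-(\partial_vS_+-\partial_vS_-)+2(Q_+-Q_-)(Q_++Q_-)Q_+\partial_vQ_+ .
$$

Since $S_\pm=Q_\pm^2\le\sqrt{2p_w}$, on $\{p_w>0\}$ we have

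$$
|\dot p_w|/\sqrt{p_w}\le C|\partial_vS_+-\partial_vS_-|+C|Q_+-Q_-||\partial_vQ_+| .
$$

The $L_2$ norm of the right side is at most $C\|\partial_w\partial_vS\|_2+C\|\partial_wQ\|_4\|\partial_vQ\|_4\le C|w||v|$. The function $\sqrt{p_w(x)}$ is Lipschitz in $w$, so we may integrate this bound along the segment from $w$ to $w'$. ∎

*Proof of Theorem 1.* Let the errors be i.i.d. normal with variance one and $\tau$-quantile zero, independent of the characteristics. Unless stated otherwise, the characteristics are uniform.

Let $R$ be the power of two with $J/(2\kappa)<R\le J/\kappa$. By (2.2), $1\le R\le\min(J,T)$. Given a $J\times R$ matrix $\zeta$, define $\zeta_{jt}$ for all $t\le T$ by repeating its columns periodically. Each column is used between $T/(2R)$ and $2T/R$ times.

For an integer $K\ge1$, put $\delta=(K+1)^{-r-1/2}$. For $\vartheta_j\in[-\delta,\delta]^K$ consider

$$
h_j=\phi_1+\sum_{k=1}^K\vartheta_{jk}\phi_{k+1},\qquad y_{it}=\sum_jh_j(X_{ji})\zeta_{jt}+\varepsilon_{it}. \tag{A.3}
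$$

This is (2.1) with $g_j=h_j/\|h_j\|$ and $f_{jt}=\|h_j\|\zeta_{jt}$, where $1\le\|h_j\|^2\le2$. Since $\|\Sigma\|\le4\|\zeta\|^2/R$ and $L$ is large, the model belongs to $\mathcal P$ whenever

$$
1\le|\zeta_{jm}|\le2\quad\text{for all }j,m,\qquad\|\zeta\|^2\le CJ, \tag{A.4}
$$

with $C$ absolute.

We have $\vartheta_{jk}=\int g_j\phi_{k+1}/\int g_j\phi_1$. This ratio is unchanged by a change of sign of $g_j$, and its denominator is at least $2^{-1/2}$. Thus $|\vartheta_j-\vartheta_j'|\le C\min_\pm\|g_j\pm g_j'\|$. Choosing the nearest member of the family turns any $\widehat g$ into an estimator $\widehat\vartheta$ with entries in $[-\delta,\delta]$ and $|\widehat\vartheta-\vartheta|^2\le CJ\mathcal L(\widehat g,g)$.

(i) Let the rows of $\zeta$ run cyclically through the rows of the $R\times R$ Sylvester–Hadamard matrix. Then $\|\zeta\|^2\le2J$, so (A.4) holds. Given the characteristics, (A.3) is a normal linear model in $JK$ parameters. Its information matrix has trace at most $2JKNT$ and rank at most $NR$. Take

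$$
K=\lceil\min\{(NT)^{1/(2r+1)},\,2N/\kappa\}\rceil .
$$

If the first term is the smaller, at least half of the eigenvalues are at most $4NT\le4\delta^{-2}$. Otherwise $JK\ge2NR$, and at least half of them vanish. Apply (F1) with the density $\chi^4$ rescaled to $[-\delta,\delta]$, for which $I_0\le C\delta^{-2}$. In both cases $\mathcal R\ge cK\delta^2\ge cK^{-2r}$. This accounts for the last two terms of $\rho_1$.

For the first term, keep this $\zeta$ and take $h_j=\phi_1$. Give $X_{ji}$ the density $1+u_j\phi_1$, where $u_j=\pm cN^{-1/2}$. The normalized parameters are

$$
g_j=\frac{\phi_1-u_j}{\sqrt{1-u_j^2}},\qquad f_{jt}=\sqrt{1-u_j^2}\,\zeta_{jt},\qquad f_{ut}=\sum_ju_j\zeta_{jt}.
$$

The law of the returns given the characteristics does not depend on $u$. Changing the sign of one $u_j$ therefore changes the law of the data by at most $1/2$ in Hellinger distance, if $c$ is small. It moves $g_j$ by at least $2|u_j|$, also up to sign. So (F2) gives $\mathcal R\ge c/N$.

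When $\kappa=J$ we have $R=1$ and $\zeta_{jt}=1$. Both constructions then satisfy $\min_j\bar f_j\ge1/2$.

(ii) Put $J_1=\lfloor J/4\rfloor$. For $j\le J_1$, draw $\vartheta_j$ uniformly from $\{-\delta,\delta\}^K$ and let the $\zeta_{jm}$ be random signs. For $j>J_1$, take $\vartheta_j=0$ and draw the $\zeta_{jm}$ from $\chi^4$. All draws are independent.

Let $G=(\phi_1(X_{ji}))_{i\le N,\,j>J_1}$, which has $N$ rows and at least $3N/2$ columns. By (F3), with probability at least $1/2$ it has a right inverse $G^+$ with $\|G^+\|\le CJ^{-1/2}$. Condition on characteristics in this event.

Fix $j\le J_1$ and put $w=G^+(h_j(X_{ji}))_{i\le N}$. Since $h_j$ is uniformly bounded, $|w|\le C\sqrt{N/J}$. Changing the sign of one $\vartheta_{jk}$ moves $w$ by at most $C\delta\sqrt{N/J}$.

In a period that uses column $m$, factor $j$ and the factors beyond $J_1$ together contribute the vector

$$
G\big\{(\zeta_{j'm})_{j'>J_1}+\zeta_{jm}w\big\}.
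$$

The $R$ vectors in braces are i.i.d. with density $p_w$. The data arise from them by a randomization that does not involve $\vartheta_j$. By Lemma 1, the squared Hellinger distance between neighbouring values of $\vartheta$, with $\zeta$ integrated out, is at most

$$
CR\delta^2N^2/J^2\le C\delta^2N^2/(\kappa J).
$$

This is at most $1/4$ for $K=\lceil C'\{N^2/(\kappa J)\}^{1/(2r+1)}\rceil$ with $C'$ large. By (F2), the Bayes value of $E|\widehat\vartheta-\vartheta|^2$ is at least $cJK\delta^2$.

By (F3), the prior probability that (A.4) fails is at most $2e^{-J}$. That event contributes at most $8e^{-J}JK\delta^2$ to the Bayes risk. Hence $\mathcal R\ge cK^{-2r}\ge c\rho_2$.

(iii) Take $h_j=\phi_1$ for all $j$, and draw every $\zeta_{jm}$ from $\chi^4$. Given the characteristics, this is a normal linear model in $JR$ parameters, whose information matrix has rank at most $NR\le JR/2$. By (F1), the Bayes squared error for $\zeta$ is at least $cJR$. Each entry of $\zeta$ is repeated at least $T/(2R)$ times in $F$, so the Bayes squared error for $F$ is at least $cJT$. After clipping the estimator to $[-2,2]$, the event that (A.4) fails is negligible, as in (ii). ∎

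### A.2 Proof of Theorem 2

We begin with the normalization step, which is shared by both estimators. Let $\epsilon_j=\min_\pm\big|\widehat\theta_j\pm\theta_j/|\theta_j|\big|$, so that $\epsilon_j\le2$.

**Lemma 2.** *The estimator (3.1) satisfies $E\min_\pm\|\widehat g_j\pm g_j\|^2\le C(E\epsilon_j^2+N^{-1})$.*

*Proof.* Condition on $\widehat\theta_j$ and choose its sign to attain $\epsilon_j$. Put $u=\widehat\theta_j^\top\phi$ and $u_0=\theta_j^\top\phi/|\theta_j|$. Then $g_j$ is the population standardization of $u_0$, and $\operatorname{sd}u_0(X_j)\ge L^{-1/2}$. Therefore

$$
\|\widehat g_j-g_j\|\le C\{\epsilon_j+|\mathrm{mean}_j-Eu_0(X_j)|+|\mathrm{sd}_j-\operatorname{sd}u_0(X_j)|\}.
$$

Replacing $u$ by $u_0$ changes the sample mean and standard deviation by at most the empirical $L_2$ norm of $u-u_0$. The expected square of that norm is at most $L\epsilon_j^2$. The function $u_0$ is uniformly bounded and has variance at least $1/L$, so its sample mean and standard deviation have mean squared errors $O(N^{-1})$. ∎

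Until $d$ is fixed in Lemma 5, constants do not depend on $d$ or $\eta$. Put $\varrho^2=9L^4\sum_{k>d}k^{-2r}$, and take $d$ large enough that $\varrho\le1$. Under (3.2) we have $|a_{jt}|\le C$ and $\|U_j\|_F\le\varrho$.

Let $U_j^*$ be the matrix nearest to $U_j$, in Frobenius norm, among those that satisfy (3.2) and $U_j^*\alpha_j=\beta_j$. Define

$$
e_{jt}=a_{jt}-\alpha_jf_{jt},\qquad S_j=U_j-U_j^*,\qquad V=T^{-1}\sum_t|e_t|^2+\sum_j\|S_j\|_F^2,
$$

where $e_t=(e_{jt})_{j\le J}$. The error in the fitted coefficients is

$$
\Delta_{jt}=(a_{jt},U_ja_{jt})-\theta_jf_{jt}=(e_{jt},\ U_je_{jt}+S_j\alpha_jf_{jt}). \tag{A.5}
$$

Its $k$-th coordinate is at most $Ck^{-r}$ in absolute value. Since $r>1$, the functions $\Delta_{jt}^\top\phi$ are uniformly bounded.

**Lemma 3.** *The matrix $U_j^*$ exists. Moreover $T^{-1}\sum_t|\Delta_t|^2\asymp V$ and $|\Delta_t-(e_t,0)|\le\varrho|e_t|+C\sqrt V$.*

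*Proof.* The definition of $U_j^*$ separates over rows. Row $k$ must lie in the ball of radius $M=3L^2k^{-r}$ and in the hyperplane $\{u:u^\top\alpha_j=\theta_{jk}\}$. By (A.2), the point $u^\circ$ of the hyperplane nearest to the origin has $|u^\circ|\le M/2$. This proves existence.

Let $u$ lie in the ball at distance $h$ from the hyperplane, and let $u'$ be its projection on the hyperplane. Then $|u'|\le M+h$ and $|u'-u^\circ|\le M$. Moving $u'$ the fraction $h/(M/2+h)$ of the way to $u^\circ$ brings it into the ball, and covers a distance of at most $2h$. So $u$ is within $3h$ of the intersection. Summing over rows gives

$$
\|S_j\|_F\le3|S_j\alpha_j|/|\alpha_j| .
$$

By (A.5), $|e_{jt}|\le|\Delta_{jt}|$ and $|S_j\alpha_j||f_{jt}|\le2|\Delta_{jt}|$. With $\Sigma_{jj}\ge1/L$, these give $V\le CT^{-1}\sum_t|\Delta_t|^2$. The remaining bounds follow from (A.5) and $|f_{jt}|\le L$. ∎

We now fix a round and drop its index. Expectations are conditional on the earlier rounds and on the first batch. For a new asset, put

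$$
D_t=b_t+Q_t(X)-f_{ut}-\sum_jg_j(X_j)f_{jt},\qquad\mu_t=P(\varepsilon_t<D_t\mid X)-\tau,\qquad\pi_t=E\mu_t .
$$

Thus $D_t$ equals $\Delta_t(X)$ plus a constant, and $E(\psi_t\mid X)=-\mu_t$. Let $H(x)=\min(x^2,|x|)$.

**Lemma 4.** *There is a constant $c_1>0$ such that, if $|\pi_t|\le c_1$, then*

$$
\operatorname{cov}\{\mu_t,\Delta_t(X)\}\ge cH(|\Delta_t|)-C\pi_t^2,\qquad E\mu_t^2\le C\min(1,|\Delta_t|^2+\pi_t^2).
$$

*Proof.* Let $\sigma^2=ED_t^2$. The variable $D_t$ is a constant plus a sum of independent, centred, uniformly bounded terms. Hence $ED_t^4\le C(\sigma^4+\sigma^2)$. For $M=C'\max(1,\sigma)$ with $C'$ large, it follows that $E(D_t^2;|D_t|\le M)\ge\sigma^2/2$. Thus $EH(D_t)\ge\sigma^2/(2M)\ge cH(\sigma)$.

By (C2), $\mu_tD_t\ge cH(D_t)$ and $|\mu_t|\le\min(1,L|D_t|)$. So $E\mu_tD_t\ge2c_1H(\sigma)$ for some $c_1>0$. If $|\pi_t|\le c_1$, then

$$
\operatorname{cov}\{\mu_t,\Delta_t(X)\}=E\mu_tD_t-\pi_tED_t\ge2c_1H(\sigma)-|\pi_t|\sigma\ge c_1H(\sigma)-C\pi_t^2 .
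$$

The last step is checked separately for $\sigma\ge1$ and $\sigma<1$. Since $\sigma\ge c|\Delta_t|$ by (A.1), the first claim follows.

The same covariance is at most $C\min(1,\sigma)|\Delta_t|$. Comparing the two bounds gives $\min(1,\sigma^2)\le C(|\Delta_t|^2+\pi_t^2)$, which proves the second claim. ∎

On pairs $w=(e,S)$ we use the Hilbert norm $|w|^2=T^{-1}\sum_t|e_t|^2+\sum_j\|S_j\|_F^2$. The search direction in step 4 is

$$
Z=\Big((\gamma_t^{(1)})_t,\ \big(T^{-1}\textstyle\sum_t\gamma^{(2)}_{jt}\widetilde a_{jt}^\top\big)_j\Big).
$$

Put $\xi=Z-EZ$, $\xi_t=\gamma_t^{(1)}-E\gamma_t^{(1)}$, $\bar\pi^2=T^{-1}\sum_t\pi_t^2$ and $\omega^2=T^{-1}\sum_tE\mu_t^2$.

For any pair $w=(e,S)$, let $\ell_{jt}=(e_{jt},S_j\widetilde a_{jt})$ with the coordinates beyond $K$ set to zero. Then

$$
\langle Z,w\rangle=T^{-1}\sum_t\gamma_t^\top\ell_t,\qquad
E\gamma_t^\top\ell_t=-\operatorname{cov}\{\mu_t,\ell_t(X)\},\qquad
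T^{-1}\sum_t|\ell_t|^2\le C|w|^2. \tag{A.6}
$$

By (A.1), it follows that $|EZ|\le C\omega$ and $|E\gamma_t^{(1)}|\le C$. A superscript $+$ will denote a value after the round.

**Lemma 5.** *One can choose constants $B\ge2$, $\eta$, $d$ and $\lambda_0<1$ with the following property. If $V\le s^2$, $\max_t|e_t|\le Bs$ and $\max_t|\pi_t|\le c_1$, then*

$$
|e_t^+|\le s(\sqrt{\lambda_0}B+|\xi_t|), \tag{A.7}
$$

$$
V^+\le\lambda_0s^2+C\{s^2(\bar\pi^2+|\xi|^2)+JK^{-2r}\}. \tag{A.8}
$$

*When $s=1$, the term $\lambda_0s^2$ in (A.8) may be replaced by $\lambda_0V$.*

*Proof.* We choose $B$, then $\eta$, and then $d$ so large that $\varrho\le\min(1/B,\sqrt\eta)$. The point $(\alpha_jf_{jt},U_j^*)$ satisfies (3.2), so the projections in step 4 do not increase distances to it.

By Lemma 3, $|\Delta_t-(e_t,0)|\le Cs$, with $C$ independent of $B$. Lemma 4 then gives

$$
-e_t^\top E\gamma_t^{(1)}\ge cH(|e_t|)-Cs .
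$$

Fix $B$ so large that the right side is at least $s$ whenever $|e_t|\ge Bs/2$. In that case, for small $\eta$,

$$
|e_t+\eta sE\gamma_t^{(1)}|^2\le(B^2-2\eta+C\eta^2)s^2\le(B^2-\eta)s^2 .
$$

If $|e_t|<Bs/2$, the final bound holds because $|E\gamma_t^{(1)}|\le C$. This proves (A.7) for any $\lambda_0\ge1-\eta/B^2$.

Now let $w=(e,S)$ be the current error, so that $|w|^2=V$. The matrix $(\alpha_jf_{jt})$ has squared operator norm at most $L\|F\|^2\le L^2\kappa T$. It thus belongs to the set in step 3, and

$$
T^{-1}\sum_{j,t}|\widetilde a_{jt}-\alpha_jf_{jt}|^2\le V .
$$

In coordinates $d<k\le K$, the difference $\ell_{jt}-\Delta_{jt}$ equals $S_j(\widetilde a_{jt}-\alpha_jf_{jt})-U_je_{jt}$. In coordinates $k>K$ it equals $\theta_{jk}f_{jt}$, because these rows of $U_j$ have not yet been updated. Therefore

$$
T^{-1}\sum_t|\ell_t-\Delta_t|^2\le C(\varrho^2V+JK^{-2r}).
$$

Also $|\Delta_t|\le Cs$, so $H(|\Delta_t|)\ge c|\Delta_t|^2/s$. By (A.6) and Lemmas 3 and 4, for some $c_2\in(0,1)$,

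$$
-s\langle EZ,w\rangle\ge c_2V-Cs\bar\pi^2-Cs\omega(\varrho\sqrt V+\sqrt JK^{-r}).
$$

Insert this in $V^+\le|w+\eta sEZ+\eta s\xi|^2$. Young's inequality, together with $|EZ|\le C\omega$ and $\varrho^2\le\eta$, yields

$$
V^+\le(1-c_2\eta)V+C\eta^2s^2\omega^2+C\{s^2(\bar\pi^2+|\xi|^2)+JK^{-2r}\}.
$$

Lemmas 3 and 4 also give

$$
\omega^2\le C\min(1,V+\bar\pi^2). \tag{A.9}
$$

For small $\eta$, both forms of (A.8) follow with $\lambda_0=\max(1-\eta/B^2,\,1-c_2\eta/2)$. ∎

*Proof of Theorem 2.* Fix the constants of Lemma 5 and put $\lambda=(1+\lambda_0)/2$. The constant $C_*$ is chosen last.

*Sampling error in one round.* The vector $Z$ is an average of $n$ conditionally i.i.d. terms $Z_i$. With $\psi_i=(\psi_{it})_{t\le T}$,

$$
|Z_i|^2\le8Jd+8K|\widetilde A\psi_i|^2/T^2\le C(J+K\kappa).
$$

Conditional independence over $t$ gives $E|\widetilde A\psi_i|^2\le\|\widetilde A\|_F^2+\|\widetilde A\|^2T\omega^2$. Hence

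$$
E|\xi|^2\le C(J+JK/T+K\kappa\omega^2)/n\le C(v+\omega^2)/C_* . \tag{A.10}
$$

By (A.1), (A.6) and $|\psi_{it}|\le1$, we have $E\langle Z_i,w\rangle^2\le C|w|^2$. The summands of $\gamma_t^{(1)}$ obey the same variance bound and have squared norm at most $8Jd$. Apply (F4) with $x=\sqrt n$ to $\xi$ and to each $\xi_t$.

The quantity $\pi_t+\tau$ is the value at $b_t$ of the continuous distribution function of $y_t-Q_t(X)$. We may therefore apply (F5) to the first batch. With probability at least $1-4Te^{-\sqrt n}$ given the earlier rounds,

$$
|\xi|+\max_t|\xi_t|+\max_t|\pi_t|\le C(C_*^{-1/2}+n^{-1/4}). \tag{A.11}
$$

By (F5) again, the mean of $\bar\pi^2$ over the first batch is at most $C/n\le Cv/C_*$.

*Induction over rounds.* Expectations are now unconditional. Let $\mathcal E_l$ be the event that (A.11) holds in all rounds before $l$. There are at most $\sqrt N$ rounds, each has $n_l\ge\sqrt N$, and $\log T\le N^{1/5}$. Thus $P(\mathcal E_l^c)\le1/N$. We claim that, for large $C_*$,

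$$
V_l\le s_l^2\ \text{ and }\ \max_t|e_{t,l}|\le Bs_l\ \text{ on }\mathcal E_l,\qquad E(V_l;\mathcal E_l)\le v_l . \tag{A.12}
$$

At $l=0$ we have $|e_t|^2\le L^3J$ and $V_0\le(L^3+\varrho^2)J\le v_0$, so the claim holds.

Suppose it holds at $l$. By (3.3), $JK_l^{-2r}\le v_l/C_*$. On $\mathcal E_{l+1}$, Lemma 5 and (A.11) give

$$
V_{l+1}\le\lambda s_l^2\le s_{l+1}^2,\qquad|e_{t,l+1}|\le\sqrt\lambda Bs_l\le Bs_{l+1}.
$$

If $v_l\ge1$, then $\lambda s_l^2=v_{l+1}$, and this also proves the bound in expectation. If $v_l<1$, then $s_l=1$. The second form of (A.8), with (A.9) and (A.10), then gives

$$
E(V_{l+1};\mathcal E_{l+1})\le(\lambda_0+C/C_*)E(V_l;\mathcal E_l)+Cv_l/C_*\le\lambda v_l .
$$

This proves (A.12).

*Number of assets.* Let $0<\delta\le1$. Summing the geometric series in (3.3), we find that the number of assets needed to reach $v_l\le J\delta^2$ is at most

$$
C\big\{(J+\sqrt N)\log(e/\delta)+\kappa\delta^{-1/r}+\delta^{-2}+\delta^{-2-1/r}/T\big\}.
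$$

This is at most $N/2$ when $\delta^2=C'(\rho_1+e^{-c'N/J})$, with $C'$ large and $c'$ small. If this $\delta$ exceeds one, the theorem follows from Lemma 2 alone. Otherwise the final iterate satisfies $E(V_l;\mathcal E_l)\le J\delta^2$.

*The singular vectors.* Let $\Delta_j$ be the matrix with columns $\Delta_{jt}$. The vector $\widehat\theta_j$ is computed from $\theta_jF_j^\top+\Delta_j$. A best rank-one approximation of this matrix is within $2\|\Delta_j\|_F$ of $\theta_jF_j^\top$. Projecting orthogonally to $\widehat\theta_j$ gives $\epsilon_j|\theta_j||F_j|\le C\|\Delta_j\|_F$.

Since $|\theta_j|^2|F_j|^2\ge cT$, Lemma 3 gives $\sum_j\epsilon_j^2\le CV_l$. Thus $J^{-1}\sum_jE\epsilon_j^2\le C\delta^2+4/N$, and Lemma 2 completes the proof. ∎

### A.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By Lemma 2 we may assume $\rho_2<1$. Clipping gives $|z_t-q_t|\le\min(|\varepsilon_t|,2\Lambda)$. Put $o_t(X)=E(z_t-q_t\mid X)$. Integrating the tail bound (C3) gives

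$$
|o_t(X)|\le C\log J,\qquad\operatorname{var}(z_t\mid X)\le CJ .
$$

Let $\Omega=\operatorname{cov}(z)$. By (C1) and A1, $\operatorname{cov}(q)=F^\top F$. By (C2), $\operatorname{cov}(z\mid X)$ is diagonal. Therefore $\Omega\preceq2F^\top F+2\operatorname{cov}(o)+CJ\mathbf I$. Using $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le C\kappa J$ and $J\le\kappa T$, we obtain

$$
\|\Omega\|_F\le C(T\sqrt{\kappa J}+T\log^2J+J\sqrt T)\le CT\sqrt{\kappa J}. \tag{A.13}
$$

The dual form of the upper bound in (A.1) is

$$
\sum_{j,k}\operatorname{cov}\{\phi_k(X_j),Y\}^2\le L\operatorname{var}Y \tag{A.14}
$$

for every square-integrable $Y$.

We first bound the variance of $\widehat M_j$. Put $w_{jk}=EW_{jk}=\operatorname{cov}\{\phi_k(X_j),z\}$. By (A.14), $\sum_{j,k}w_{jk}w_{jk}^\top\preceq L\Omega$. Since $\phi_k^2\le2$, we also have $\operatorname{cov}(W_{jk})\preceq4\Omega/n$. The two groups are independent, so

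$$
\operatorname{var}(W_{jk}^\top W'_{jm})\le\frac{16\|\Omega\|_F^2}{n^2}+\frac4n\big(w_{jk}^\top\Omega w_{jk}+w_{jm}^\top\Omega w_{jm}\big).
$$

Summing over $j$, $k\le K$ and $m\le d$, and using (A.13), gives

$$
\frac1J\sum_jE\|\widehat M_j-E\widehat M_j\|_F^2\le CK\Big(\frac{\kappa J}{N^2}+\frac\kappa N\Big)\le C\rho_2 .
$$

Next we bound its bias. Let $u_j=\operatorname{cov}\{\phi^K(X_j),g_j(X_j)\}$, let $u_j^{(1)}$ consist of its first $d$ coordinates, and put $M_j=\Sigma_{jj}u_ju_j^{(1)\top}$. By (A.14), $|u_j|^2\le L$. We have $w_{jk}=u_{jk}F_j+\nu_{jk}$, where $\nu_{jk}=\operatorname{cov}\{\phi_k(X_j),o(X)\}$. With $\nu_j^2=T^{-1}\sum_k|\nu_{jk}|^2$, it follows that

$$
\|E\widehat M_j-M_j\|_F\le C(\nu_j+\nu_j^2),\qquad\sum_j\nu_j^2\le C\log^2J,
$$

where the second bound is again (A.14). Put $\delta_j=\|\widehat M_j-M_j\|_F$. Since $J\ge N/\log^2N$ and $\rho_2\ge N^{-2r/(2r+1)}$,

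$$
\frac1J\sum_jE\min(1,\delta_j^2)\le C\Big(\rho_2+\frac{\log^2J}J\Big)\le C\rho_2 . \tag{A.15}
$$

It remains to recover $\theta_j$. By (A.1) and (A.2), $\alpha_j^\top u_j^{(1)}\ge1-\sqrt L|\beta_j|\ge1/2$. Hence some column of $M_j$ has length at least $c$. If $\delta_j$ is below a small constant, the longest column of $\widehat M_j$ is therefore within $\delta_j$ of $xu_j$, for a scalar $x$ with $c\le|x|\le C$.

Let $\Gamma_j=\operatorname{cov}\phi^K(X_j)$, and let $\theta_j^K$ be the first $K$ coordinates of $\theta_j$. By (A.1) and (A.14), $\Gamma_j\succeq\mathbf I/L$ and $|u_j-\Gamma_j\theta_j^K|\le CK^{-r}$. The function $\theta_j^{K\top}\phi^K$ is uniformly bounded, so $E|(\widehat\Gamma_j-\Gamma_j)\theta_j^K|^2\le CK/N$.

Hoeffding's inequality, applied to each entry, shows that $\widehat\Gamma_j\succeq\mathbf I/(2L)$ except with probability $2K^2e^{-cN/K^2}$. This is at most $C/N$, because $K\le CN^{1/3}$. Outside this exceptional event,

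$$
\epsilon_j\le C\big\{\min(1,\delta_j)+K^{-r}+|(\widehat\Gamma_j-\Gamma_j)\theta_j^K|\big\}.
$$

Both $K^{-2r}$ and $K/N$ are at most $C\rho_2$. The theorem now follows from (A.15) and Lemma 2. ∎

*Proof of Theorem 4.* For small $c_0$ and $J\le c_0N/\log N$, the exponential term in Theorem 2 is at most $1/N$. The two rates therefore follow from Theorems 1–3.

Suppose $\kappa J/N^2\to0$. Then $\kappa\le\sqrt{\kappa J}=o(N)$, so $\rho_1$ and $\rho_2$ both tend to zero. Theorem 2 for $J<N/\log^2N$, and Theorem 3 otherwise, give $\mathcal R\to0$.

Conversely, suppose $\kappa J/N^2$ is bounded away from zero along a subsequence. Where $J\ge2N$, Theorem 1(ii) bounds $\mathcal R$ away from zero. Where $J<2N$, the ratio $\kappa/N$ is bounded away from zero, and Theorem 1(i) does the same. ∎
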